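# Collapse of the Copula Based Factorization in Bernstein-Gaussian Mixtures Fitted to Correlated Normal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bernstein-Gaussian mixture of Burda and Prokhorov (2013) joins univariate Dirichlet process mixtures of normals by a random Bernstein polynomial. The mixtures are read as marginals and the polynomial as a copula, although nothing forces the polynomial to have uniform margins. We ask whether the joint posterior justifies this reading in large samples, and show that it fails in an extreme way. Let the data be nonsingular $d$-variate normal, with every coordinate correlated with some other. Let the prior give the order $(m,\dots,m)$ probability at least $\exp(-Cm^{d+1})$, as geometric and Poisson priors do. Then the joint distribution function is recovered at the parametric rate up to logarithms. Yet at least one fitted marginal sends all of its mass to infinity, and the link concentrates on a slab of vanishing width, asymptotically at uniform distance at least $1/2$ from every copula. All marginals escape if the order prior has a matching light tail, or if $d=2$ and it has a polynomial tail. The main step is an upper bound on a Dirichlet small-ball probability that holds uniformly over all orders and all marginals that do not escape.

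JEL: C11, C14
Keywords: Nonparametric copula; posterior inconsistency; Bernstein polynomial; Dirichlet process

## 1. The Factors of a Bayesian Nonparametric Copula Mixture

Copula models are attractive because their parts have separate meanings. The marginals describe the variables one at a time and the link describes their dependence. Burda and Prokhorov (2013), henceforth BP, bring this division to Bayesian infinite mixtures. They give each marginal a Dirichlet process mixture of normals, and give the link a multivariate version of the Bernstein-Dirichlet prior of Petrone (1999). They study consistency of the joint density, and they display the fitted link as an estimate of the copula.

However, a draw from the Bernstein-Dirichlet prior need not have uniform margins, as Ghosh and Lu (2021) point out. This may look harmless. The prior mean of the link is the independence copula, and the true copula and marginals lie in the weak support of their priors. But the likelihood does not change when the marginals are distorted and the link undoes the distortion. The choice among such factorizations is made by how much prior mass lies near each of them.

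In this paper, we show which way that choice goes for correlated normal data, where each true marginal is a single kernel of its own mixture. Under a mild lower bound on the prior of the polynomial order, the posterior makes at least one marginal so diffuse that the bulk of the data receives none of its mass in the limit. The link compensates by contracting onto a thin slab. The joint distribution is estimated accurately throughout, so its fit gives no warning.

The reason is a comparison of prior masses. With marginals spread over a range of order $\sqrt{\log n}$, a link of order $O(\log n)$ fits the data, and the prior mass of such fits is at least $\exp\{-C(\log n)^{d+1}\}$. If instead every marginal keeps some mass near the data, the link must be much smoother than its own beta kernels in an unbounded number of separate regions. Each region costs a factor $\exp\{-c(\log n)^{d+1}\}$. The difficulty is to prove this for arbitrary marginals, which might be tuned to the kernels and which the sparse Dirichlet weights might exploit.

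In related work, Guillotte and Perron (2012) impose uniform margins through a prior on doubly stochastic matrices. Ning and Shephard (2018) prove consistency of an unconstrained prior when the data are drawn from the copula itself. Liu (2026) proves consistency of copula mixtures with plug-in marginals. In these settings the marginals cannot be traded against the link. Smith, Yu, Nott, and Frazier (2023) and Kock, Frazier, Smith, and Nott (2026) limit feedback between the two parts because one may be misspecified. Here feedback does damage although neither part is.

Classical examples of posterior inconsistency concern identified quantities (Diaconis and Freedman, 1986; Linero, 2026). Closer to our result are Rousseau and Mengersen (2011), where the prior selects among equivalent representations of a finite mixture, and Miller and Harrison (2013), where a Dirichlet process mixture fails to recover the number of components. We know of no earlier result on which factorization is selected when marginals and an unconstrained Bernstein link are estimated jointly.

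Section 2 describes the model. Section 3 proves collapse under high-level conditions that allow a general prior on the marginals. Section 4 verifies the conditions for the Bernstein-Gaussian mixture. Section 5 concludes, and the Technical Appendix states the classical results that we use.

## 2. Factorization with an Unconstrained Link

### 2.1. Setup

Let $X_1,\dots,X_n$ be i.i.d. on $\mathbb R^d$, $d\ge2$, with distribution function $F_0$, density $f_0$ and marginals $F_{0s}$. The model is
$$F(x)=B\big(G_1(x_1),\dots,G_d(x_d)\big),\qquad f(x)=b\big(G_1(x_1),\dots,G_d(x_d)\big)\prod_{s=1}^d g_s(x_s).\tag{2.1}$$
Here $G_s$ is a univariate distribution function with density $g_s$, and the link $B$ is a distribution function on $[0,1]^d$ with density $b$.

This is the scheme described in the abstract and introduction of BP, in which the univariate mixtures are the arguments of the link. Their display (2.4) writes the marginal mixing integral outside the link, and we do not treat that variant.

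We write $\Pi$ for the prior and $\varphi,\Phi$ for the standard normal density and distribution function. A statement holds *with high posterior probability* if its posterior probability tends to one in probability under $F_0$. The letters $C,c$ denote positive constants that do not depend on $n$ and may change from line to line.

### 2.2. Random Bernstein Polynomial Link

For an order $\mathbf k=(k_1,\dots,k_d)$, put $K=\prod_sk_s$ and
$$b(u)=\sum_{j_1=1}^{k_1}\cdots\sum_{j_d=1}^{k_d}w_j\prod_{s=1}^d\beta(u_s;j_s,k_s-j_s+1),\qquad w\sim \mathrm{Dir}(\alpha/K,\dots,\alpha/K),\tag{2.2}$$
where $\beta$ is the beta density. The weights are the cell probabilities of a Dirichlet process with uniform baseline and fixed concentration $\alpha>0$. BP take $\alpha=1$.

### 2.3. Retained Mass

Fix any sequence $R_n\to\infty$ with $R_n=o(\sqrt{\log n})$, and define
$$A_{sn}=\{x:|\Phi^{-1}(F_{0s}(x))|\le R_n\},\qquad Q_s=\int_{A_{sn}}dG_s .$$
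For normal data, $A_{sn}$ consists of the points within $R_n$ standard deviations of the mean. Its true probability tends to one, so a consistent marginal has $Q_s\to1$. *Collapse* of coordinate $s$ means that $Q_s\to0$ instead.

## 3. Collapse under High-Level Conditions

### 3.1. General Conditions

We use the following conditions.

**B1.** $F_0$ has strictly increasing marginals and a Gaussian copula. Its correlation matrix is nonsingular and has a nonzero off-diagonal entry in every row.

**B2.** Given $\mathbf k$ and $G=(G_1,\dots,G_d)$, the link follows (2.2). Each $g_s$ is positive. The joint prior of $(\mathbf k,G)$ is otherwise arbitrary.

**B3.** For some integer $1\le r\le d$ and all large $n$, the set $U_n=\{\|f-f_0\|_1\le n^{-2}\}$ satisfies $\Pi(U_n)\ge\exp\{-C(\log n)^{r+1}\}$.

**Theorem 1.** *Assume B1–B3 and fix $\delta\in(0,1)$. With high posterior probability:*

*(a) $\|F-F_0\|_\infty\le Cn^{-1/2}(\log n)^{(r+1)/2}$;*

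*(b) $Q_s<\delta$ for at least $d-r+1$ coordinates $s$;*

*(c) $Q_s<\delta$ for all $s$, provided that also $\Pi(\max_sk_s\ge m)\le\exp(-cm^{r+1})$ for large $m$.*

The theorem rests on the next result, which is proved in Sections 3.2–3.4. Put
$$L=\tfrac13\log n,\qquad E_n=E_n(\mathbf k,G)=\{w:\|F-F_0\|_\infty\le e^{-L}\}.$$

**Proposition 2.** *Assume B1 and B2, and fix $\delta\in(0,1)$ and $1\le r\le d$. Along any sequence $n\to\infty$, let $(\mathbf k,G)$ be nonrandom and depend on $n$, with $E_n\neq\emptyset$ and $Q_1,\dots,Q_r\ge\delta$. Then*

*(i) $k_s/L\to\infty$ for each $s\le r$;*

*(ii) $L^{-r-1}\log\Pi(E_n\mid\mathbf k,G)\to-\infty$.*

Since the sequence is arbitrary, both limits are uniform over the admissible $(\mathbf k,G)$.

**Proof of Theorem 1:**

We use the standard comparison of prior masses (see, e.g., Castillo, 2008). The mixture $\int_{U_n}f^{\otimes n}d\Pi/\Pi(U_n)$ is within $1/n$ of $f_0^{\otimes n}$ in $L_1$. It is therefore at least $f_0^{\otimes n}/2$ outside an event of probability at most $2/n$. By Fubini's theorem, for any parameter set $\mathcal A$ and sample event $\Omega$,
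$$\mathbb E_{F_0}\big[\Pi(\mathcal A\mid X_1,\dots,X_n)1_\Omega\big]\le\frac2n+\frac{2}{\Pi(U_n)}\int_{\mathcal A}\Pr\nolimits_F(\Omega)\,d\Pi.\tag{3.1}$$

Let $\varepsilon_n$ be the bound in (a), with a large constant. Take $\mathcal A=\{\|F-F_0\|_\infty>\varepsilon_n\}$, and let $\Omega$ be the event that the empirical distribution function is within $\varepsilon_n/2$ of $F_0$. By A4 of the Appendix, $\Pr_{F_0}(\Omega^c)$ and $\sup_{\mathcal A}\Pr_F(\Omega)$ are at most $Ce^{-n\varepsilon_n^2/4}$. This gives (a).

For large $n$ we have $\varepsilon_n\le e^{-L}$. Apply Proposition 2(ii) to each set of $r$ coordinates. The prior probability that $\|F-F_0\|_\infty\le e^{-L}$ while $r$ of the $Q_s$ are at least $\delta$ is then $o(\Pi(U_n))$, so (3.1) gives (b).

Under the tail condition, (3.1) gives $\max_sk_s\le CL$ with high posterior probability. Part (c) follows from (a) and Proposition 2(i). □

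### 3.2. Propagation of Flatness

Proposition 2 is invariant under increasing transformations of the coordinates. We may thus assume that $F_0$ is normal with standard marginals, $A_{sn}=[-R_n,R_n]$, and each $G_s$ is continuous and strictly increasing. All estimates below are for large $n$.

Fix $s\le r$ and drop that subscript. Define
$$x(\theta)=G^{-1}(\sin^2\theta),\qquad \ell=\min\{1,\sqrt{L/k}\}.$$
The function $x$ increases continuously from $-\infty$ to $\infty$ on $(0,\pi/2)$.

Let $\mathcal B(A)$ be the set of functions
$$p(\theta)=\sum_{i=0}^ka_i\binom ki\sin^{2i}\theta\cos^{2(k-i)}\theta,\qquad a_i\in\mathbb C,\quad|a_i|\le A.$$
Since $|\sin\theta|^2+|\cos\theta|^2=\cosh(2\operatorname{Im}\theta)$, each of them satisfies
$$|p(\theta)|\le Ae^{2a^2L}\quad\text{whenever }|\operatorname{Im}\theta|\le a\ell.\tag{3.2}$$

Say that a function $H$ has *cost* at most $A$ if some $p\in\mathcal B(A)$ satisfies $|H(x(\theta))-p(\theta)|\le Ae^{-L}$ on $(0,\pi/2)$. Cost is subadditive and homogeneous. The first lemma is the only place where correlation is used.

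**Lemma 3.** *(a) There is $\kappa>0$ such that $x^me^{-\kappa x^2}$ has cost at most $C^{m+1}m^{m/2}$ for every integer $m\ge0$, where $0^0=1$.*

*(b) Fix $A$ and a sequence $1\le R'=o(\sqrt L)$. For every entire $h$ with $|h(z)|\le Ae^{A|z|^2}$ there is $p\in\mathcal B(e^{o(L)})$ such that $|h(x(\theta))-p(\theta)|\le e^{-L+o(L)}$ whenever $|x(\theta)|\le R'$. The $o(L)$ terms are uniform in $h$.*

**Proof of Lemma 3:**

Choose a coordinate that has correlation $\rho\ne0$ with coordinate $s$, and let $\Phi_\rho(x,y)$ be the true distribution function of the pair. Take any $w\in E_n$. For fixed $y$, the corresponding bivariate margin of $F$, as a function of $\theta$, lies in $\mathcal B(1)$, because its coefficients are probabilities. Hence $\Phi_\rho(\cdot,y)$ has cost at most one.

For $\lambda\in\mathbb C$ put $\chi(y)=e^{-y^2+\lambda y}$. Let $\tau^2=1-\rho^2$ and $\kappa=1/(2-\rho^2)$. We have $\partial_y\Phi_\rho=\varphi(y)\Phi((x-\rho y)/\tau)$, so two integrations by parts give
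$$\int\Phi_\rho(x,y)\Big(\frac{\chi'}{\varphi}\Big)'(y)\,dy=-\frac\rho\tau\int\varphi\Big(\frac{x-\rho y}\tau\Big)\chi(y)\,dy=c_\rho\, e^{\kappa(-x^2+\rho\lambda x+\tau^2\lambda^2/2)},$$
with $c_\rho\neq0$. Also $\int|(\chi'/\varphi)'|\le Ce^{C|\lambda|^2}$. After rescaling $\lambda$, the function $e^{-\kappa x^2+\lambda x}$ therefore has cost at most $Ce^{C|\lambda|^2}$. Cauchy's formula for its $m$th derivative in $\lambda$, on the circle $|\lambda|=\sqrt m$, gives (a).

For (b), write $h(z)e^{\kappa z^2}=\sum_i h_iz^i$. Cauchy's estimate gives $|h_i|\le C^{i+1}i^{-i/2}$. Let $\eta=R'/\sqrt L\to0$ and $m=\lceil2L/\log(1/\eta)\rceil=o(L)$. By (a), the function $e^{-\kappa x^2}\sum_{i\le m}h_ix^i$ has cost at most $C^m=e^{o(L)}$. Moreover $CR'/\sqrt m\le\eta^{1/2}$. For $|x|\le R'$ the omitted terms thus total at most $C\eta^{m/2}\le Ce^{-L}$. □

**Lemma 4.** *Fix $a,J>0$ and let $e^{-L}\le\Delta\to0$. Let $I\subset(0,\pi/2)$ be an interval of length $a\ell$ on which $|x|=o(\sqrt L)$ and $x$ varies by at most $\Delta\sqrt L$. Then the $J\ell$-neighborhood of $I$ lies in $(0,\pi/2)$, and $x$ varies on it by at most $\Delta^c\sqrt L$, where $c=c(a,J)>0$.*

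**Proof of Lemma 4:**

Let $\omega$ be the absolute constant in A1. By shrinking $I$ and enlarging $J$, we may assume $8a^2\le\omega/2$. Let $\theta_0$ be the right endpoint of $I$, and put
$$x_0=x(\theta_0),\qquad m=\Big\lceil\frac{L}{\log(1/\Delta)}\Big\rceil\le\frac{2L}{\log(1/\Delta)},\qquad H(x)=\Big(\frac{x-x_0}{\sqrt L}\Big)^me^{-\kappa x^2}.$$
Since $m\le L$ and $|x_0|\le\sqrt L$, the binomial theorem and Lemma 3(a) show that $H$ has cost at most $C^m$. Let $p$ be its approximant.

On $I$ we have $|H(x(\theta))|\le\Delta^m\le e^{-L}$, and so $|p|\le2C^me^{-L}$. By (3.2) and A1, $|p|\le2C^me^{-\omega L/2}$ on $I'=[\theta_0,\theta_0+a\ell]$. Hence, at every $\theta\in I'\cap(0,\pi/2)$ with $\kappa x(\theta)^2\le\omega L/4$,
$$\frac{|x(\theta)-x_0|}{\sqrt L}\le3Ce^{-\omega L/(4m)}\le3C\Delta^{\omega/8}\le\Delta^{\omega/9}.$$

The right side tends to zero and $x_0=o(\sqrt L)$. So the continuous function $\kappa x(\theta)^2$ cannot reach the level $\omega L/4$ on $I'\cap(0,\pi/2)$. As $x(\theta)\to\infty$ at $\pi/2$, it follows that $I'\subset(0,\pi/2)$ and that the displayed bound holds on all of $I'$.

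Thus $I'$ satisfies the hypothesis with $\Delta^{\omega/9}$ in place of $\Delta$. Repeat the step $\lceil J/a\rceil$ times in each direction. □

**Proof of Proposition 2(i):**

The interval $I_0=\{\theta:|x(\theta)|\le R_n\}$ has length at least $\delta$, because $Q_s\ge\delta$. Each of its points lies in a subinterval of length $\delta\ell$. Apply Lemma 4 with $\Delta=2R_n/\sqrt L$. For every fixed $J$, uniformly in $\theta\in I_0$,
$$[\theta-J\ell,\theta+J\ell]\subset(0,\pi/2),\quad\text{and }|x|=o(\sqrt L)\text{ on this interval.}\tag{3.3}$$
Since $J$ is arbitrary, $\ell\to0$. Hence $\ell=\sqrt{L/k}$ and $k/L\to\infty$. □

### 3.3. Slow Growth of the Link

Lemmas 3 and 4 are statements about $(k_s,G_s)$ alone. For the rest of Section 3 we replace $F,F_0,B,w,K$ and $E_n$ by their counterparts for the first $r$ coordinates. The marginal weights again follow (2.2), and the probability of $E_n$ can only increase. Write $B_w(\theta)$ for the link with weights $w$, evaluated at $u_s=\sin^2\theta_s$.

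The next lemma improves the constant in (3.2). It works because every fixed power of a link in $E_n$ is again close, in each variable, to a Bernstein polynomial of the same order.

**Lemma 5.** *There is $a\in(0,1)$, depending only on $r$, with the following property. Let $\theta^\circ$ be a sequence of points such that, for each $s$, the interval $[\theta_s^\circ-\ell_s,\theta_s^\circ+\ell_s]$ lies in $(0,\pi/2)$ and $|x_s|=o(\sqrt L)$ on it. Then for all $w,w'\in E_n$, on the complex polydisc $\{|\theta_s-\theta^\circ_s|\le a\ell_s,\ s\le r\}$,*
$$|B_w|\le e^{a^2L/1000},\qquad|B_w-B_{w'}|\le e^{-a^2L}.$$

**Proof of Lemma 5:**

Put $M=4000\cdot36^r$ and $a_1=6^ra$. Choose $a$ so that $8Ma_1^2\le\omega/2$ and $(8r+2)a^2\le\omega^r$.

Fix $s$ and real values of the other angles. Then $B_w\in\mathcal B(1)$ as a function of $\theta_s$. The normal distribution function is entire in its $s$th argument $z$, with modulus at most $e^{C(\operatorname{Im}z)^2}$ uniformly in the other, real, arguments. So Lemma 3(b) applies to $h=F_0^M$. It gives $p\in\mathcal B(e^{o(L)})$ with $|B_w^M-p|\le e^{-L+o(L)}$ on $[\theta_s^\circ,\theta_s^\circ+a_1\ell_s]$.

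By (3.2) and A1, on the disc $|\theta_s-\theta_s^\circ|\le a_1\ell_s$,
$$|B_w^M-p|\le\exp\{-\omega L+8Ma_1^2L+o(L)\}\le1.$$
On this disc $|p|\le e^{2a_1^2L+o(L)}$. Taking $M$th roots,
$$|B_w|\le\mathcal M:=\exp\{a^2L/2000+o(L)\}.$$

So far only one coordinate at a time is complex. Expand $B_w$ in a tensor Chebyshev series in the variables $y_s=(\theta_s-\theta_s^\circ)/(a\ell_s)$. The disc $|y_s|\le6^r$ contains the Bernstein ellipse with parameter $6^r$. By A2, the coefficient with multi-index $\nu$ has modulus at most
$$2^r\mathcal M\,6^{-r\max_s\nu_s}\le2^r\mathcal M\,6^{-\sum_s\nu_s}.$$
The $i$th Chebyshev polynomial is bounded by $3^i$ on the unit disc. Summing gives $|B_w|\le4^r\mathcal M$ on the polydisc, which proves the first bound.

The difference $B_w-B_{w'}$ is at most $2e^{-L}$ at real points and at most $2e^{8ra^2L}$ on the doubled polydisc. Applying A1 in each coordinate in turn bounds it by $2\exp\{(8ra^2-\omega^r)L\}\le e^{-a^2L}$ on the polydisc. □

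### 3.4. A Small-Ball Bound for the Dirichlet Weights

A measure whose Fourier coefficients nearly vanish on a large annulus must have many atoms, as in Turán's power sum method. The next lemma turns this into a probability bound that does not depend on $K$. For $\nu\in\mathbb Z^r$, write $|\nu|=\max_s|\nu_s|$.

**Lemma 6.** *Let $\gamma_j$ be at most $K$ independent $\mathrm{Gamma}(\alpha/K,1)$ variables. Let $q_j\in(0,1]$, and let $z_j\in\mathbb C^r$ have coordinates of modulus one. Let $D\ge1$ be an integer, and let the complex numbers $c_\nu$ satisfy $e^{-D}\le c_0\le1$ and $c_\nu=0$ for $|\nu|>D$. There is $C_0=C_0(r,\alpha)$ such that for all $\varepsilon>0$,*
$$\Pr\Big(\Big|\sum_j\gamma_jq_jz_j^\nu-c_\nu\Big|\le\varepsilon\text{ for all }|\nu|\le3D\Big)\le\big(e^{C_0D}\varepsilon\big)^{D^r}.$$

**Proof of Lemma 6:**

Call the event $\mathcal E$ and put $N=D^r$. Constants depend only on $r$ and $\alpha$. We may assume $\varepsilon\le e^{-C_0D}$ with $C_0$ large.

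Let $P(z)=\sum_\nu p_\nu z^\nu$, with $\nu\in\{0,\dots,D-1\}^r$ and $\sum|p_\nu|^2=1$. Let $Y(z)=\sum_\nu c_\nu z^\nu$. By A3, the coefficient vector of $Y(z)P(1/z)$ has Euclidean norm at least $8^{-rD}e^{-D}$. It has at most $(3D)^r$ nonzero entries, so for some $|\nu'|\le2D$,
$$\Big|\sum_\nu p_\nu c_{\nu+\nu'}\Big|\ge e^{-CD}.$$
On $\mathcal E$ this sum is within $\varepsilon\sqrt N$ of $\sum_j\gamma_jq_jP(z_j)z_j^{\nu'}$, and $\sum_j\gamma_jq_j\le2$. The Cauchy-Schwarz inequality gives $\sum_j\gamma_jq_j|P(z_j)|^2\ge e^{-CD}$.

Let $v_j=(z_j^\nu)_\nu\in\mathbb C^N$. Since $P$ was arbitrary, on $\mathcal E$ every eigenvalue of $\sum_j\gamma_jq_jv_jv_j^*$ is at least $e^{-CD}$. For a set $S$ of $N$ indices, let $V_S$ be the matrix with columns $v_j$, $j\in S$. The Cauchy-Binet formula for the determinant now gives
$$\Pr(\mathcal E)\le e^{CDN}\sum_{|S|=N}|\det V_S|^2\;\mathbb E\Big[1_{\mathcal E}\prod_{j\in S}\gamma_jq_j\Big].\tag{3.4}$$

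Fix $S$ with $\det V_S\ne0$, and condition on the $\gamma_j$ with $j\notin S$. On $\mathcal E$, the vector $y=(\gamma_jq_j)_{j\in S}$ lies in a fixed translate of the ellipsoid $\{y\in\mathbb R^N:\|V_Sy\|_2\le2\varepsilon\sqrt N\}$. Concavity of $\log\det$ gives $\det\operatorname{Re}(V_S^*V_S)\ge|\det V_S|^2$. The ellipsoid therefore has volume at most $(4\varepsilon\sqrt N)^N/|\det V_S|$.

The $\mathrm{Gamma}(t,1)$ density multiplied by its argument is $t\gamma^te^{-\gamma}/\Gamma(t+1)\le t$. So the expectation in (3.4) is at most $(\alpha/K)^N$ times this volume. There are at most $K^N$ sets $S$, and $|\det V_S|\le N^{N/2}$ by Hadamard's inequality. Thus $\Pr(\mathcal E)\le(4\alpha Ne^{CD}\varepsilon)^N$. □

**Proof of Proposition 2(ii):**

Put $t_n=e^{-\sqrt L}$. By passing to subsequences, we may assume that one of the following two cases holds for all $n$.

*Case 1: for some $s$, $x_s(\theta+\ell_s)-x_s(\theta-\ell_s)\le t_n$ at every point of $I_1=\{\theta:|x_s(\theta)|\le1\}$.*

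Let $w\in E_n$. In angular coordinates, the $s$th margin of the link gives $I_1$ mass at least $2/3$. It gives mass at most $t_n/\sqrt{2\pi}+2e^{-L}\le t_n$ to each interval of length $\ell_s$ that meets $I_1$.

If $U$ has one of the beta densities of order $k_s$, with mean $\bar u$, then
$$\big(\arcsin\sqrt U-\arcsin\sqrt{\bar u}\big)^2\le\frac{2(U-\bar u)^2}{\bar u(1-\bar u)},$$
and the right side has expectation at most $2/k_s$. So each kernel puts all but $8/L$ of its mass in an angular interval of length $\ell_s$. Any $N=\lfloor1/(10t_n)\rfloor$ components of the link therefore contribute at most $1/10+8/L$ to the mass of $I_1$. The remaining components must have total weight at least $1/2$.

In the stick-breaking representation of $w$ (Sethuraman, 1994), the first $N$ sticks fall on at most $N$ components. The remainder after $N$ sticks is thus at least $1/2$. Its negative logarithm is a sum of $N$ independent exponentials of rate $\alpha$. Hence $\Pi(E_n\mid\mathbf k,G)\le(\alpha\log2)^N/N!$, which proves the claim in this case.

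*Case 2: for each $s$ there is $\theta^0_s$ with $|x_s(\theta_s^0)|\le1$ and $x_s(\theta_s^0+\ell_s)-x_s(\theta_s^0-\ell_s)>t_n$.*

Fix an integer $J$ and a reference point $w^*\in E_n$. Consider the boxes
$$\prod_{s\le r}\big[\theta_s^0+3i\ell_s,\ \theta_s^0+(3i+1)\ell_s\big],\qquad i=1,\dots,J.$$
By (3.3), Lemma 5 applies at any of their points. Also by (3.3), $\ell_s=o(\sin2\theta^0_s)$. So the derivative $du_s/d\theta_s=\sin2\theta_s$ is constant up to a factor $1+o(1)$ within complex distance $O(\ell_s)$ of $\theta_s^0$.

*Step 1. Each box has non-negligible mass.* Along each side of each box, $x_s$ increases by at least $e^{-o(L)}$. Otherwise the increase is at most $e^{-cL}$ along a subsequence, for some $c\in(0,1)$, and Lemma 4 with $\Delta=e^{-cL}$ contradicts the choice of $\theta_s^0$.

Since $|x_s|=o(\sqrt L)$ on the box, the corresponding rectangle has $F_0$-probability at least $e^{-o(L)}$. The box therefore has mass at least $e^{-o(L)}$ under the link $w^*$.

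In its image in $[0,1]^r$, choose a point $u$ at which the density $b_{w^*}$ is at least its average over that image. Put
$$\sigma_s^2=k_su_s(1-u_s),\qquad\lambda_s=\ell_s\sqrt{u_s(1-u_s)}=\sigma_s\sqrt L/k_s.$$
Then $\sigma_s/\sqrt L\to\infty$, and the image has sides $(2+o(1))\lambda_s$. Consequently
$$b_{w^*}(u)\prod_s(\sigma_s/k_s)\ge e^{-o(L)}.\tag{3.5}$$

*Step 2. A local Fourier transform of the weights.* Let $Z_s\sim\mathrm{Bin}(k_s-1,u_s)$. For real $t$ with $\max_s|t_s|\le a/4$, define
$$\xi_s=\frac{t_s\sqrt L}{\sigma_s},\qquad q_j=\prod_s\sigma_s\Pr(Z_s=j_s-1),\qquad\Psi_w(t)=\sum_jw_jq_j\,e^{\mathrm i\sum_s\xi_s(j_s-1)}.$$
Put $\zeta_s=1-u_s+u_se^{\mathrm i\xi_s}$ and $\tilde u_s=u_se^{\mathrm i\xi_s}/\zeta_s$. Substitution in (2.2) gives the identity
$$\Psi_w(t)=b_w(\tilde u)\prod_s\frac{\sigma_s}{k_s}\,\zeta_s^{k_s-1}.$$
Since $\xi_s\to0$, we have $|\tilde u_s-u_s|\le a\lambda_s/2$ and
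$$|\zeta_s|^{k_s-1}=\{1-4u_s(1-u_s)\sin^2(\xi_s/2)\}^{(k_s-1)/2}\le e^{-t_s^2L/3}.$$

Center the polydisc of Lemma 5 at the angles of $u$. By Rouché's theorem, its image contains the polydisc with center $u$ and radii $a\lambda_s$. Cauchy's estimate for the mixed derivative at $\tilde u$ loses a factor $\prod_s2/(a\lambda_s)$, which is absorbed by $\prod_s\sigma_s/k_s=\prod_s(\lambda_s/\sqrt L)$. For all $w\in E_n$, Lemma 5 therefore yields
$$|\Psi_{w^*}(t)|\le\exp\Big\{\frac{a^2L}{1000}-\frac{\|t\|_2^2L}{3}\Big\},\qquad|\Psi_w(t)-\Psi_{w^*}(t)|\le e^{-a^2L}.\tag{3.6}$$

Set $c_1=a^2/2000$ and $D=\lfloor c_1L/(2C_0)\rfloor$. Use the frequencies $t=a\nu/(12D)$ with $|\nu|\le3D$. At these frequencies $\Psi_w=\sum_jw_jq_jz_j^\nu$ for points $z_j$ as in Lemma 6.

Let $c_\nu=\Psi_{w^*}(a\nu/(12D))$ for $|\nu|\le D$, and $c_\nu=0$ otherwise. The local limit theorem gives $\sigma_s\max_i\Pr(Z_s=i)\le1$, so $q_j\le1$. With (3.5), this gives $e^{-D}\le c_0\le1$. For $|\nu|>D$ we have $\|t\|_2\ge a/12$, so the first bound in (3.6) is at most $e^{-a^2L/1000}$. Hence
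$$\Big|\sum_jw_jq_jz_j^\nu-c_\nu\Big|\le2e^{-a^2L/1000}\qquad(w\in E_n,\ |\nu|\le3D).\tag{3.7}$$

*Step 3. The boxes use different weights.* To the $i$th box attach the index set
$$\mathcal J_i=\{j:|j_1-1-\mathbb EZ_1|\le\sigma_1\sqrt L\}.$$
Across boxes the values of $\sigma_1$ agree up to a factor $1+o(1)$, and the means $\mathbb EZ_1$ are at least $(4-o(1))\sigma_1\sqrt L$ apart. So these sets are disjoint.

Bernstein's inequality gives $\Pr(|Z_1-\mathbb EZ_1|\ge\sigma_1\sqrt L/2)\le2e^{-L/9}$. By unimodality of the binomial law, $q_j\le e^{-L/9}$ for $j\notin\mathcal J_i$. Restricting the sum in (3.7) to $\mathcal J_i$ thus changes it by at most $e^{-L/9}$.

Write $w_j=\gamma_j/\bar\gamma$, where the $\gamma_j$ are independent $\mathrm{Gamma}(\alpha/K,1)$ variables with sum $\bar\gamma$. The event $\{1\le\bar\gamma\le1+e^{-L}\}$ is independent of $w$ and has probability at least $ce^{-L}$. On its intersection with $E_n$, each box, with its own $q_j,z_j,c_\nu$, satisfies
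$$\Big|\sum_{j\in\mathcal J_i}\gamma_jq_jz_j^\nu-c_\nu\Big|\le e^{-c_1L}\qquad(|\nu|\le3D).$$
These $J$ events are independent. By Lemma 6,
$$\Pi(E_n\mid\mathbf k,G)\le Ce^L\exp(-Jc_1LD^r/2).$$
The ratio $D/L$ has a positive limit that does not depend on $J$. Since $J$ is arbitrary, the proof is complete. □

## 4. Collapse of the Bernstein-Gaussian Posterior

### 4.1. Low-Level Conditions

We now take the marginal prior of BP. Each $g_s$ is a location-scale mixture of normals. The mixing measures are independent Dirichlet processes given a gamma distributed concentration parameter. Each baseline is the product of a normal law for the mean and an inverse gamma law for the variance. The marginals are independent of $(\mathbf k,w)$, and $\mathbf k$ has prior $\mu$.

Let $\Sigma$ be the covariance matrix of $F_0$. We consider the following conditions, with the bounds on $\mu$ required for all large $m$.

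**C1.** $\mu(m,\dots,m)\ge\exp(-Cm^{d+1})$.

**C2.** $\mu(\max_sk_s\ge m)\le\exp(-cm^{d+1})$.

**C3.** $\mu(m,\dots,m)\ge m^{-C}$, and $\Sigma=\Lambda\Lambda'+\mathrm{diag}(\psi_1^2,\dots,\psi_d^2)$ with all $\psi_s>0$ and $\Lambda$ of size $d\times r$, where $1\le r<d$.

Condition C1 holds for independent geometric or shifted Poisson orders. The prior $\mu(\mathbf k)\propto\exp(-\sum_sk_s^{d+1})$ satisfies C1 and C2, as well as the tail requirement on the order in Theorem 3 of BP. Every nonsingular $\Sigma$ has the form in C3 with $r=d-1$: take each $\psi_s^2$ to be its smallest eigenvalue.

**Theorem 7.** *Let $F_0$ be a nonsingular normal distribution in which every coordinate is correlated with some other. Use the Bernstein-Gaussian prior and fix $\delta\in(0,1)$. With high posterior probability:*

*(a) under C1, $\|F-F_0\|_\infty\le Cn^{-1/2}(\log n)^{(d+1)/2}$ and $\min_sQ_s<\delta$;*

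*(b) under C1 and C2, $\max_sQ_s<\delta$;*

*(c) under C3, $Q_s<\delta$ for at least $d-r+1$ coordinates, and hence for both coordinates when $d=2$.*

**Proof of Theorem 7:**

By Theorem 1, it suffices to verify B3, with $r=d$ under C1 and with the given $r$ under C3.

*Step 1. Reduction to a finite approximation.* Suppose that $(w^*,G^*)$, of order $(m,\dots,m)$ with $m\le n^C$, has $\|f^*-f_0\|_1\le n^{-3}$. Suppose that $w^*$ has at most $N\le n$ nonzero entries. Suppose also that each $G_s^*$ mixes at most $N$ normals, whose variances lie in $[1,n^C]$ and whose means are $O(\sqrt{\log n})$ and at least $1/n$ apart. We claim that
$$\Pi(U_n)\ge\mu(m,\dots,m)\exp(-CN\log n).\tag{4.1}$$

We have $b^*\le m^d$ and $|\partial_sb^*|\le2m^{d+1}$. So for any $(w,G)$ of the same order,
$$\|f-f^*\|_1\le\|w-w^*\|_1+3m^{d+1}\sum_s\|g_s-g_s^*\|_1 .$$

Consider a Dirichlet vector with at most $N+1$ parameters, all in $[n^{-C},C]$. For any fixed $C'$, it falls within $L_1$ distance $n^{-C'}$ of a given probability vector with probability at least $\exp(-C''N\log n)$. To see this, require each underlying gamma variable to exceed its target by an amount in $[\epsilon,2\epsilon]$, where $\epsilon=n^{-C'-2}$. This is the familiar type of bound in Ghosal, Ghosh, and van der Vaart (2000, Lemma 6.1).

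Apply it to $w$, merging the cells on which $w^*$ vanishes. Apply it also to each mixing measure, with the concentration parameter restricted to $[1,2]$. There the cells are squares of polynomially small side around the target atoms, together with their complement. These squares have baseline mass at least $n^{-C}$. This proves (4.1).

Below, $T=\lceil A\sqrt{\log n}\rceil$ for a large constant $A$, and the constants $c$ do not depend on $A$.

*Step 2. Condition C1.* Take every marginal equal to
$$g^*(x)=\frac1{4T^2+1}\sum_{|i|\le2T^2}\varphi(x-i/T),$$
and put $W=(4T^2+1)/T$. Poisson summation and the normal tail bound give, for $|x|\le T$,
$$Wg^*(x)=1+O(e^{-T^2/2}),\qquad G^*(x)=\tfrac12+x/W+O(e^{-T^2/2}).$$

Let $b^\circ(u)=W^df_0\big(W(u_1-\tfrac12),\dots,W(u_d-\tfrac12)\big)$. Its integral over the unit cube is $1-O(e^{-cT^2})$, and $\log b^\circ$ is a quadratic polynomial with coefficients $O(T^2)$. Adding a constant to $\log b^\circ$ gives a polynomial $p$ whose coefficients in the tensor Bernstein basis of degree two lie in $[0,C_1T^2]$, for some $C_1\ge1$.

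Nonnegativity of Bernstein coefficients is preserved by multiplication and by raising the degree. With $i_0=\lceil8C_1T^2\rceil$, the polynomial $\sum_{i\le i_0}p^i/i!$ thus has nonnegative coefficients in degree $2i_0$. By the Poisson tail bound, it equals $e^p(1+O(e^{-T^2}))$ on the cube. Normalizing it gives a Bernstein density
$$b^*=b^\circ\big(1+O(e^{-cT^2})\big)$$
of order $m=2i_0+1=O(\log n)$ in each coordinate.

Since $\nabla\log b^\circ=O(T^2)$, we get $f^*=f_0(1+O(e^{-cT^2}))$ on $[-T,T]^d$. Both are densities, so $\|f^*-f_0\|_1\le n^{-3}$ for large $A$. Now (4.1) with $N=O((\log n)^d)$, together with C1, gives B3 with $r=d$.

*Step 3. Condition C3.* Write $f_0$ as a mixture of product normal densities with variances $\psi_s^2$, over a standard normal factor $z\in\mathbb R^r$. For fixed $x$, the integrand is $f_0(x)$ times a normal density in $z$ whose covariance does not depend on $x$.

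By Poisson summation, the Riemann sum over $T^{-1}\mathbb Z^r$ has relative error $O(e^{-cT^2})$, uniformly in $x$. Truncate it to $[-T,T]^r$ and normalize. The result is a mixture of $O((\log n)^r)$ product normals, with means $O(T)$, that is within $O(e^{-cT^2})$ of $f_0$ in $L_1$.

Take $m=n^8$ and $G_s^*=N(0,2m\psi_s^2/\pi)$. For a component mean $y$ in coordinate $s$, let $j=\lfloor(m+y\sqrt m/\psi_s)/2\rfloor$. For $|x-y|\le T$ we have $2G_s^*(x)-1=x/(\psi_s\sqrt m)+O(T^3m^{-3/2})$. A Taylor expansion then gives
$$\log\{\beta(G^*_s(x);j,m-j+1)\,g_s^*(x)\}=\text{const}-\frac{(x-y)^2}{2\psi_s^2}+O(T^3/\sqrt m).$$
The density in braces is log-concave, so its mass on $|x-y|>T$ is $O(e^{-cT^2})$. It is therefore within $O(T^3n^{-4}+e^{-cT^2})$ of $N(y,\psi_s^2)$ in $L_1$.

Each product normal can thus be replaced by a single product of beta kernels, and $\|f^*-f_0\|_1\le n^{-3}$ for large $A$. Now (4.1) with $N=O((\log n)^r)$, together with C3, gives B3. □

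### 4.2. Consequences for the Reported Factors

Let $B_s$ be the $s$th margin of the link. The copula of the link is $\mathsf C_B(u)=B(B_1^{-1}(u_1),\dots,B_d^{-1}(u_d))$.

**Corollary 8.** *In the setting of Theorem 7, assume C1 and fix $\delta\in(0,1)$. With high posterior probability,*
$$\max_s\|g_s-f_{0s}\|_1\ge2-\delta,\qquad\max_s\|G_s-F_{0s}\|_\infty\ge\tfrac12-\delta,\qquad\inf_{\text{copulas }\mathsf C}\|B-\mathsf C\|_\infty\ge\tfrac12-\delta .$$
*If also C2 holds, or C3 holds with $r=1$, then with high posterior probability $B$ gives mass at least $1-\delta$ to a cube of side $\delta$. In contrast, under C1 the posteriors of $B_s\circ G_s$ and $\mathsf C_B$ contract to the true marginals and the true copula in the uniform norm, at the rate in Theorem 7(a).*

**Proof of Corollary 8:**

Take a coordinate with $Q_s<\delta/4$. The interval $A_{sn}$ has true probability $1-o(1)$, which gives the first two bounds. Its image under $G_s$ is an interval of length $Q_s$. This interval has $B_s$-probability $1-o(1)$, because $\|F-F_0\|_\infty\to0$. That gives the third bound, and it gives the cube when all coordinates collapse.

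Finally, $B_s\circ G_s$ and $\mathsf C_B$ are the marginals and the copula of $F$. Copulas are 1-Lipschitz in each argument, so their errors are at most $\|F-F_0\|_\infty$ and $(d+1)\|F-F_0\|_\infty$, respectively. □

## 5. Conclusions

We have shown that consistency of a copula based mixture need not extend to its factors. For normal data in which every coordinate is correlated with another, and for any order prior satisfying C1, the Bernstein-Gaussian posterior learns the joint distribution while at least one marginal escapes and the link degenerates. An analyst who fits the model jointly should report $B_s\circ G_s$ and $\mathsf C_B$. Both can be computed from the same posterior draws.

The results are asymptotic and concern the exact joint posterior. They do not cover two-stage estimation or a fixed cap on the order, such as the one BP specify for their implementation. They make no claim about the simulation in BP. We have not determined whether every coordinate collapses under geometric or Poisson order priors, or which factorization is selected for non-Gaussian copulas.

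## 6. Technical Appendix

The proofs use the following classical results.

**A1. Two-constants theorem** (Ransford, 1995, Section 4.3). There is an absolute constant $\omega\in(0,1)$ with the following property. Let $p$ be holomorphic near the disc $|z-z_0|\le2t$ and bounded by $M$ on it. Suppose $|p|\le\varepsilon M$ on $[z_0,z_0+t]$ or on $[z_0-t,z_0]$, where $\varepsilon\le1$. Then $|p|\le\varepsilon^\omega M$ on $|z-z_0|\le t$. One may take $\omega$ to be the minimum over $|z|\le1$ of the harmonic measure of the slit in $\{|z|<2\}\setminus[0,1]$.

**A2. Chebyshev coefficients** (Trefethen, 2013, Theorem 8.1). Let a function be holomorphic and bounded by $M$ inside the Bernstein ellipse with parameter $\varrho>1$, that is, the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. Then its $i$th Chebyshev coefficient has modulus at most $2M\varrho^{-i}$. For a continuous function bounded by $M$ on $[-1,1]$, the bound is $2M$.

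**A3. Mahler measure** (Mahler, 1962). For a polynomial $P$ in $r$ variables, let $\mathfrak m(P)$ be the geometric mean of $|P|$ over the unit torus. Then $\mathfrak m(P_1P_2)=\mathfrak m(P_1)\mathfrak m(P_2)$. If $P$ has degree at most $e$ in each variable, its coefficient norms satisfy
$$\mathfrak m(P)\le\|P\|_2\le\|P\|_1\le2^{re}\,\mathfrak m(P).$$
Laurent polynomials are covered after multiplication by a monomial.

**A4. Empirical distribution functions** (Kiefer, 1961). There is a constant $C_d$ such that, for every $F$ on $\mathbb R^d$, every $n$ and every $t>0$, the empirical distribution function $\hat F_n$ satisfies $\Pr_F(\|\hat F_n-F\|_\infty>t)\le C_de^{-nt^2}$.
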